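# Optimal borrowing from the track record of a prognostic model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian prognostic covariate adjustment gains power from a prior on the bias of a prognostic model, and that prior must be learned from past trials. We determine how much power can be gained in this way if the average type I error rate is to be controlled for every distribution of the bias across trials. Suppose that the target trial has $n$ subjects, and cap the size of each historical control arm at $n$. The best attainable power is asymptotically a staircase, which reaches its $k$th step when the $\ell_{2k}$ norm of the historical sizes passes $n$. The height of that step is the power available to an analyst who is told the first $2k$ moments of the bias. We attain each step with a test that is valid in finite samples, with no condition on the bias distribution.

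In particular, historical control arms add in quadrature: nothing is gained while their $\ell_2$ norm is $o(n)$, however many subjects they contain. For normal biases with positive variance, the power predicted by the Bayesian analysis is attainable if and only if every even norm dominates $n$. We also give the exact rate at which small historical trials replace concurrent controls in a single-arm study.

## 1 Introduction

A randomized control arm protects a clinical trial against confounding, at a high cost in time and patients. A prognostic model predicts how each subject would have fared on placebo. If these predictions were known to be right on average, much of the control arm could be spared. The natural evidence is the model's track record on the control arms of earlier trials. This paper asks how much that evidence is worth.

### 1.1 Bayesian prognostic covariate adjustment

Schuler et al. [2] use the predictions as a regression covariate, which requires no trust in the model. Walsh et al. [1] add a $N(0,\lambda^2)$ prior on the model's standardized bias. As $n\lambda^2$ decreases, their power moves from that of prognostic covariate adjustment to that of a single-arm trial.

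Everything then rests on $\lambda$, for which they offer two rules. The *subject-level* rule pools all historical subjects. It is stable, but it measures the average bias and misses its variation between trials. The *study-level* rule captures that variation, but when the trials are small it mostly measures sampling noise. In their Alzheimer's disease example the two rules give $n\lambda^2=0.22$ and $7.5$. They leave open the problem of unifying the rules into a reliable method.

### 1.2 Learning a prior from past trials

Borrowing cannot improve a one-sided test whose type I error rate is controlled at every value of the bias [3]. One response is to assume a bound on the bias [4]. Another is to treat trials as exchangeable [5, 6] and to control the error rate on average over the bias [7], as in the empirical Bayes criterion of Morris [8]. The bias distribution is then usually assumed normal, as it also is in [9].

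Two papers that drop normality are closest to ours. Armstrong, Kolesár and Plagborg-Møller [10] calibrate shrinkage intervals against all distributions with given low-order moments. The analyst chooses the moments, and coverage is asymptotic provided that they are estimated consistently. Ling et al. [11] estimate the whole bias distribution, and obtain approximate coverage when it is sub-Gaussian and there are many studies of comparable precision. Neither paper determines the best power that a given collection of trials can support.

Several of our tools are established. We use moment matching for impossibility results [12, 13], Hermite polynomials to estimate moments [13], and maximization over a confidence set to remove a nuisance parameter [14, 15]. The square-root scaling of our first threshold is familiar from homogeneity testing and distribution-free regression [16, 17]. Degree-specific sample sizes appear in work on estimating binomial mixtures [18].

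### 1.3 Our contributions

We find the asymptotic power envelope over *all* tests that are valid for every bias distribution, allowing arbitrary historical sizes $N=(N_1,\dots,N_m)$. The total $\|N\|_1$, which drives the subject-level rule, plays no role. The thresholds are set by the even norms $\|N\|_2,\|N\|_4,\dots$. Between two thresholds, calibration against a moment class in the manner of [10] is the most that any test can achieve, and the sizes dictate how many moments may be used.

Section 2 sets out the problem and Section 3 defines the test. Section 4 states the main theorem and its consequences for normal biases, single-arm trials and non-normal outcomes. Section 5 discusses the results. All proofs are in Appendix A.

## 2 Background

### 2.1 Setup

We use the model of [1]. In the target trial, $pn$ of the $n$ subjects are randomized to treatment ($W_i=1$), where $0<p<1$ is fixed. The prognostic scores $M_i$ are IID from a fixed nondegenerate law with finite variance, and
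$$Y_i=\beta_0+\beta_1W_i+\beta_2(M_i-\bar M)+\bar M+\sigma\varepsilon_i,\qquad \varepsilon_i\overset{\text{IID}}{\sim}N(0,1).$$
Historical control arm $j$ has $N_j$ subjects and follows the same model with $W=0$. It has its own bias $\beta_{0,j}$, slope and standard deviation $\sigma_j$. The sizes are nonrandom and the prognostic model is fixed. Standard deviations are treated as known until Section 4.3.

We work on the scale of [1], writing
$$d=\sqrt n\,\beta_1/\sigma,\qquad h_0=\sqrt n\,\beta_0/\sigma,\qquad h_j=\sqrt n\,\beta_{0,j}/\sigma_j,\qquad \nu_j=N_j/n .$$
The only link between the trials is that $h_0,h_1,\dots,h_m$ are IID from an unknown law $G$, independently of the scores, assignments and errors. The prior of [1] corresponds to $G=N(0,n\lambda^2)$.

Let $Z$ be the $z$-statistic of prognostic covariate adjustment. Put $U=\sqrt n(\bar Y-\bar M)/\sigma$ and $X_j=\sqrt n(\bar Y_j-\bar M_j)/\sigma_j$. Given the biases, scores and assignments, these statistics are independent, with
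$$Z\sim N(\kappa_n d,1),\qquad U\sim N(h_0+pd,1),\qquad X_j\sim N(h_j,1/\nu_j).\tag{1}$$
Here $n\kappa_n^2$ is the residual sum of squares from regressing $W$ on $(1,M)$, so $\kappa_n\to_P\kappa=\sqrt{p(1-p)}$. If $\kappa_n=0$, we take $Z$ to be an independent standard normal variable.

### 2.2 Valid tests

Fix a one-sided level $\alpha<1/2$ and a design effect $\delta>0$. A possibly randomized test is **valid** if its rejection rate is at most $\alpha$ for every $d\le0$, all slopes and *every* bias law. The rate is averaged over the biases and over all data.

Let $\Pi^*=\Pi^*(G;n,N)$ be the supremum of the power of valid tests when $d=\delta$ and the bias law is $G$. A test may be tailored to $G$, but it must remain valid when that guess is wrong.

### 2.3 Two benchmarks

Write $z_\gamma=\Phi^{-1}(\gamma)$. Prognostic covariate adjustment is valid, and its limiting power is
$$\Pi_0=\Phi(z_\alpha+\kappa\delta).$$
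If $G=N(b,v)$ were known, the Neyman–Pearson test would reject for large values of $\kappa Z+p(U-b)/(1+v)$. Its limiting power is
$$\Pi_\infty=\Phi\Big(z_\alpha+\delta\sqrt{\kappa^2+p^2/(1+v)}\Big).\tag{2}$$
For $b=0$ this is the one-sided rule of [1] with $n\lambda^2=v$, and (2) is its power averaged over the prior. At $v=0$ it is the single-arm power $\Phi(z_\alpha+\delta\sqrt p)$.

A first bound shows that a large number of historical subjects need not help.

**Lemma 1.** *For every $G$, $n$ and $N$,*
$$\Pi^*\le\Pi_0+2p\delta\sqrt{\|N\|_2/n}.$$

The reason is that a bias with mean zero can imitate the treatment effect in most trials, if it is large and negative in a few. Excluding this requires information about the variance of the bias.

## 3 Our proposal

Fix an order $k\ge1$, and define
$$\tilde\nu_j=\min(\nu_j,1),\qquad A_k=\Big(\sum_j\tilde\nu_j^{2k}\Big)^{1/2k},\qquad w_j=\Big(\frac{\tilde\nu_j}{A_k}\Big)^{2k}.$$
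Thus $nA_k$ is the $\ell_{2k}$ norm of the capped sizes, $A_1\ge A_2\ge\cdots$, and the weights sum to one. Let $\mu_\ell(F)$ be the $\ell$th moment of a law $F$, and let $\mathrm{He}_\ell$ be the monic Hermite polynomial for $N(0,1)$. We estimate the moments of the bias by
$$\hat\mu_\ell=\sum_jw_j\,\nu_j^{-\ell/2}\,\mathrm{He}_\ell(\sqrt{\nu_j}X_j),\qquad 1\le\ell\le2k.\tag{3}$$
Let $\mathcal C$ be the set of laws $F$ with finite $2k$th moment such that
$$|\hat\mu_\ell-\mu_\ell(F)|<A_k^{-1/4}\,\big(1+\mu_{2k}(F)\big),\qquad1\le\ell\le2k.\tag{4}$$
No set of this form can cover every $G$, since $G$ may have no moments. We show instead that $\mathcal C$ covers the weighted empirical law $G_w$, which places mass $w_j$ at $h_j$ for $j\ge1$. This is enough for validity.

The test compares the usual $p$-value with a level that depends on $U$. It rejects when $1-\Phi(Z)\le a(U)$. If $f_F$ is the density of $F*N(0,1)$, the rejection rate under $(d,F)$ is
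$$R_{\kappa_n}(a;d,F)=\int\Phi\big(\Phi^{-1}(a(u))+\kappa_nd\big)\,f_F(u-pd)\,du .$$

Let $\mathcal A$ be an enumeration of the continuous piecewise linear functions $a:\mathbb R\to(0,1)$ that have finitely many knots, all with rational coordinates, and equal one constant outside a bounded interval. Put
$$\eta=(2k+1)^{2k+1}A_k^{-1/2}.$$
Call $a\in\mathcal A$ *certified* if it is constant outside $[-A_k,A_k]$ and
$$R_{\kappa_n}(a;d,F)\le\alpha-\eta\qquad\text{for all }d\le0,\ F\in\mathcal C .$$

The **order-$k$ test** takes a working prior $\hat G$, which may depend on the historical data. It uses the first certified $a$ for which $R_{\kappa_n}(a;\delta,\hat G)$ is within $\eta$ of its supremum over certified functions. If $\eta\ge\alpha$ or $\mathcal C$ is empty, it uses $a\equiv\alpha$, which is prognostic covariate adjustment. The rule is measurable because $\mathcal A$ is countable and the inequalities (4) are strict.

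**Theorem 2.** *The order-$k$ test is valid for all $k$, $n$ and $N$, and for every choice of working prior.*

### 3.1 Choosing the prior

The working prior affects only the power. Our default is
$$\hat G=N\big(\hat\mu_1,\ (\hat\mu_2-\hat\mu_1^2)_+\big).$$
To relate it to the rules of [1], take $k=1$ and $N_j\le n$. Let $E_j=X_j/\sqrt n$ be the observed standardized bias in trial $j$. Then
$$\frac{\hat\mu_2}{n}=\frac{\sum_jN_j^2\,(E_j^2-1/N_j)}{\sum_jN_j^2}.$$
This is a study-level estimate of $\lambda^2$ with the sampling noise removed. It can also be read at the subject level, because it weights each trial by the number of *pairs* of subjects that it contains.

## 4 Asymptotic behavior

We let $n\to\infty$ with $G$ fixed, which is the regime $n\lambda^2=O(1)$ of [1]. The number and sizes of the historical trials may depend on $n$ in any way.

Let $\mathcal M_0(G)$ be the set of all laws. For $k\ge1$, let
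$$\mathcal M_k(G)=\{F:\ \mu_\ell(F)=\mu_\ell(G)\text{ for }\ell<2k,\quad\mu_{2k}(F)\le\mu_{2k}(G)\}.$$
By Lemma A.2, this is the weak closure of the set of laws that share the first $2k$ moments of $G$. Consider tests $\psi(Z,U)$ that use no historical data, where $Z\sim N(\kappa d,1)$ and $U\sim F*N(pd,1)$ are independent. Define
$$\Pi_k(G)=\sup\big\{E_{\delta,G}\psi:\ E_{d,F}\psi\le\alpha\text{ for all }d\le0,\ F\in\mathcal M_k(G)\big\}.\tag{5}$$
For $k=0$ this equals $\Pi_0$. To see this, take $F$ to be $G$ shifted by $p\delta$ and apply the Neyman–Pearson lemma.

Our main result is the following.

**Theorem 3.** *Let $G$ have finite moments of all orders.*

1. *If $k\ge0$ and $A_{k+1}\to0$, then $\limsup\Pi^*\le\Pi_k(G)$.*
2. *If $k\ge1$, $A_k\to\infty$, and $\hat G$ converges weakly to $G$ in probability, then the power of the order-$k$ test is at least $\Pi_k(G)-o(1)$. This applies to the choice $\hat G=G$. It also applies to the default prior at every normal $G$.*

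*Consequently, with the convention $A_0=\infty$,*
$$A_k\to\infty\ \text{ and }\ A_{k+1}\to0\qquad\Longrightarrow\qquad\Pi^*\to\Pi_k(G).$$

For example, take $m=(n/N_1)^\tau$ trials of equal size $N_1=o(n)$. If $\tau>0$ is not an even integer, the limiting power is $\Pi_{\lfloor\tau/2\rfloor}(G)$. Nothing happens at $\tau=1$, where the historical subjects come to outnumber the target trial, or at any other odd integer.

The theorem also determines, up to a constant factor, how much historical data a given power requires. This holds for every configuration of sizes.

**Corollary 4.** *Let $G$ be as in Theorem 3, and suppose that $\Pi_{k-1}(G)<\gamma<\Pi_k(G)$. There are constants $0<c<C<\infty$ and $n_0$ such that, for all $n\ge n_0$ and all $N$,*
$$A_k\le c\ \Longrightarrow\ \Pi^*<\gamma,\qquad\qquad A_k\ge C\ \Longrightarrow\ \Pi^*>\gamma .$$

With equal sizes $N_1\le n$, the number of trials required is therefore of order $(n/N_1)^{2k}$.

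### 4.1 Normal biases

We can now say exactly when the power predicted in [1] is compatible with validity.

**Theorem 5.** *Let $G=N(b,v)$.*

1. *If $v=0$, then $\Pi_1=\Pi_\infty$. Provided that $\max_jN_j=O(n)$, we have $\Pi^*\to\Pi_\infty$ if and only if $A_1\to\infty$.*
2. *If $v>0$, then $\Pi_0<\Pi_1\le\Pi_2\le\cdots$. Every $\Pi_k$ is strictly below $\Pi_\infty$, and $\Pi_k\to\Pi_\infty$. Moreover, $\Pi^*\to\Pi_\infty$ if and only if $A_k\to\infty$ for every $k$.*
3. *For $k\ge1$,*
$$\Pi_k\ge\frac{\alpha}{\alpha+\rho^k}\,\Pi_\infty,\qquad\rho=\frac{pv}{2p+2(1-p)(1+v)^2}.$$

So a model whose bias is the same in every trial earns the full single-arm power at the first threshold. When the bias varies, the staircase has infinitely many strict steps. With equal sizes $N_1=o(n)$, reaching the top then takes more trials than any power of $n/N_1$. The gap closes quickly with $k$, however: under 1:1 randomization, $\rho<0.104$ for every $v$.

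### 4.2 Single-arm trials

For a large single-arm trial, the behavior at the first threshold has a closed form.

**Theorem 6.** *Let $p=1$, and suppose that $\max_jN_j=o(\|N\|_2)$ and $\|N\|_2=o(n)$. Evaluate the power at $\beta_1/\sigma=t/\sqrt{\|N\|_2}$, with $t>0$ fixed and $G$ the point mass at zero. For $\alpha<\gamma<1$, define $t_*>0$ by*
$$t_*^2=\sqrt2\,\sup_{y>0}\ y\left(\frac{\Phi(z_\gamma-y)}{\alpha}-1\right).$$
*If $t<t_*$, then $\limsup\Pi^*<\gamma$. If $t>t_*$, then $\liminf\Pi^*\ge\gamma$.*

Alongside a much larger treatment arm, $n_c$ concurrent controls give power $\gamma$ at $\beta_1/\sigma=(z_\gamma-z_\alpha)/\sqrt{n_c}$. The track record of an unbiased model is therefore worth
$$n_c=\frac{(z_\gamma-z_\alpha)^2}{t_*^2}\sqrt{N_1^2+\dots+N_m^2}$$
concurrent controls. At $\alpha=0.025$ and $\gamma=0.8$ we have $t_*^2\approx23.3$, and the leading factor is about $0.34$.

### 4.3 Non-normal outcomes

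The estimator (3) relies on normal errors with known variance. We can dispense with both by averaging products of residuals from distinct subjects in the same trial.

Suppose that, in every trial,
$$Y_{ij}-M_{ij}=\beta_{0,j}+\beta_1W_{ij}+\sigma\varepsilon_{ij},$$
where $j=0$ denotes the target and $\sigma$ is unknown. The errors are independent of each other, of the biases and of the assignments. They have mean zero, variance one and fourth moments at most a given constant $K$. Their laws are otherwise arbitrary and may differ between subjects. They need not be independent of the subject's score, so neither linearity nor homoscedasticity in $M$ is assumed.

**Theorem 7.** *In this model, let $N_j\ge2k$ for all $j$ and let $A_k\to\infty$. There are tests that are valid for all bias laws, all $\sigma$ and all such error laws, and whose power is at least $\Pi_k(G)-o(1)$ at every normal $G$.*

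## 5 Discussion

Counting historical subjects overstates the value of a track record, and counting studies ignores their sizes. The right count for the first gain is the number of pairs of subjects who shared a trial, compared with the number of pairs in the target trial. Later gains depend on quadruples, sextuples and so on. It follows that a fixed budget of validation subjects is better spent on control arms comparable in size to the target than on many much smaller ones.

The results have limits. Validity is an average over exchangeable trials, so the historical trials must be held out from training and their sizes must be unrelated to their biases. When some $A_k$ stays of order one, as it does with a handful of large trials, we bound the envelope but compute it only in the setting of Theorem 6. Finally, the allowance $\eta$ comes from Chebyshev's inequality and is far too conservative at ordinary sample sizes. The order-$k$ test establishes what is attainable, and practical use will need a tighter calibration.

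## A Proofs of technical results

Write $F(g)=\int g\,dF$, and let $\varphi$ be the standard normal density. Put $X_j=h_j+\xi_j/\sqrt{\nu_j}$, where the $\xi_j$ are independent standard normal variables.

For upper bounds on power, we hold all slopes at their true values. Then
$$Z^*=\frac{\sum_i(W_i-p)(Y_i-\beta_2M_i)}{\sigma\kappa\sqrt n}\sim N(\kappa d,1),$$
and $(Z^*,U,X_1,\dots,X_m)$ is sufficient. In those arguments we may therefore assume that a test is a function of the statistics (1), with $\kappa_n=\kappa$.

We begin with three lemmas. The first is a version of the moment comparison in [13].

**Lemma A.1.** *Let $F$ and $G$ have finite moments of all orders, equal through order $L-1$. For all $\nu>0$, the squared Hellinger distance between $F*N(0,1/\nu)$ and $G*N(0,1/\nu)$ is at most $C\min(\nu,1)^L$, where $C$ depends only on $F$, $G$ and $L$.*

*Proof.* The distance is bounded, so assume $\nu\le1$. Multiply the observation by $\sqrt\nu$, and replace $\sqrt\nu h$ by $T=\sqrt\nu h\,1\{\sqrt\nu|h|\le1\}$. By Markov's inequality, this changes each law by $O(\nu^L)$ in total variation, and hence in squared Hellinger distance.

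At every order $\ell$, the moments of $T$ under $F$ and $G$ differ by at most
$$\Delta=\nu^{L/2}\big(F(|h|^L)+G(|h|^L)\big).$$
For $\ell<L$, use $|x|^\ell\le|x|^L$ on the discarded region. For $\ell\ge L$, use it on the retained region.

Now subtract $E_GT\in[-1,1]$ from $T$ under both laws. The new moment differences satisfy $|\Delta_\ell|\le2^\ell\Delta$. By Jensen's inequality, the mixture density under $G$ is now at least $e^{-1/2}\varphi$. The two mixture densities differ by $\varphi\sum_\ell\Delta_\ell\mathrm{He}_\ell/\ell!$. By orthogonality, their $\chi^2$ divergence is at most
$$e^{1/2}\sum_\ell\Delta_\ell^2/\ell!\le e^{9/2}\Delta^2.$$
This bounds their squared Hellinger distance, and the triangle inequality completes the proof. ∎

The second lemma explains why odd norms play no role.

**Lemma A.2.** *Let $G$ have finite moments of all orders, and let $k\ge0$. Every $F\in\mathcal M_k(G)$ is a weak limit of finitely supported laws that share the first $2k+1$ moments of $G$. If $G$ has at most $k$ support points, then $\mathcal M_k(G)=\{G\}$.*

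*Proof.* Suppose first that $G$ has at most $k$ support points. Let $P$ be monic of degree $k$, with exactly those points as zeros. Then $F(P^2)\le G(P^2)=0$, so $F$ is supported on them. The moments of order below $k$ then force $F=G$.

Now suppose that $G$ has more than $k$ support points. Let $\mathcal K\subset\mathbb R^{2k+1}$ be the convex set of moment vectors of finitely supported laws. We claim that the moment vector of $G$ is interior to $\mathcal K$. Otherwise, separation gives a nonconstant polynomial $P\ge0$ of degree at most $2k+1$ with $G(P)=0$. Such a polynomial has at most $k$ distinct real zeros, which is a contradiction.

Approximate $F$ by a finitely supported law, both weakly and in its first $2k$ moments. We make two corrections, each with $L$ large.

- If $k\ge1$, let $s=\mu_{2k}(G)-\mu_{2k}(F)\ge0$. Mix in mass $sL^{-2k}$, split equally between $\pm L$. This adds $s+o(1)$ to moment $2k$.
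- Let $s'$ be the remaining deficit in moment $2k+1$. Mix in mass $|s'|L^{-2k-1}$ at $\operatorname{sign}(s')L$. This adds $s'+o(1)$ to that moment.

Each correction changes the other moments up to order $2k+1$ by $o(1)$. We obtain finitely supported laws $F_i\Rightarrow F$ whose moment vectors tend to that of $G$. Since this vector is interior to $\mathcal K$, mixing $F_i$ with a vanishing proportion of another finitely supported law makes the match exact. ∎

The third lemma controls the estimates (3) without any assumption on $G$.

**Lemma A.3.** *Let $A=A_k\ge1$ and $Q=1+\mu_{2k}(G_w)$. Given $h_1,\dots,h_m$, each $\hat\mu_\ell$ has mean $\mu_\ell(G_w)$ and variance at most $(2k+1)^{2k}Q^2/A$.*

*Proof.* The addition formula for Hermite polynomials gives
$$\nu_j^{-\ell/2}\mathrm{He}_\ell(\sqrt{\nu_j}X_j)=\sum_{i=0}^\ell\binom\ell i h_j^{\ell-i}\nu_j^{-i/2}\mathrm{He}_i(\xi_j).$$
So the mean is as stated, and the variance is
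$$\sum_{i=1}^\ell\binom\ell i^2i!\ \sum_jw_j^2h_j^{2(\ell-i)}\nu_j^{-i}.\tag{6}$$
Put $x_j=w_j\max(1,|h_j|)^{2k}$ and $y_j=w_j\tilde\nu_j^{-k}$. Then $\sum_j x_j^2\le Q^2$ and $\sum_j y_j^2=A^{-2k}$. With $\theta=i/2k$, Hölder's inequality bounds the inner sum in (6) by
$$\sum_j(x_j^2)^{1-\theta}(y_j^2)^\theta\le Q^{2(1-\theta)}A^{-i}\le Q^2/A .$$
Finally, $\sum_i\binom\ell i^2i!\le\sum_i\binom\ell i\ell^i=(1+\ell)^\ell$. ∎

### Proof of Lemma 1

Let $\epsilon=p\delta\sqrt{\|\nu\|_2}$. We may assume $0<\epsilon<1$. Let $J$ equal $p\delta$ with probability $1-\epsilon$, and $-p\delta(1-\epsilon)/\epsilon$ otherwise. Then $EJ=0$, $EJ^2\le(p\delta)^2/\epsilon$ and $\nu_jJ^2\le1$. Let $F$ be the law of $h+J$, where $h\sim G$ is independent of $J$.

Let $J'$ be an independent copy of $J$. By data processing, the $\chi^2$ divergence of the law of $X_j$ under $F$ from its law under $G$ is at most
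$$Ee^{\nu_jJJ'}-1\le\nu_j^2(EJ^2)^2.$$
These bounds sum to at most $\epsilon^2$. Hence the two laws of the historical data are within $\frac12(e^{\epsilon^2}-1)^{1/2}\le\epsilon$ in total variation.

Take a valid test, and let $\psi(Z,U)$ be its average over historical data generated under $F$. Under $(0,F)$, with probability $1-\epsilon$ the target bias is drawn from $G$ shifted by $p\delta$. In that case $U$ has the same law as under $(\delta,G)$. The Neyman–Pearson lemma, applied to $(1-\epsilon)\psi$, gives $(1-\epsilon)E_{\delta,G}\psi\le\Pi_0$. So $E_{\delta,G}\psi\le\Pi_0+\epsilon$. Generating the historical data under $G$ instead adds at most $\epsilon$. ∎

### Proof of Theorem 2

Write $A=A_k$. We may assume $\eta<\alpha$, so that $A>1$. Fix any $G$ and any $d\le0$. By Lemma A.3 and Chebyshev's inequality,
$$P(G_w\notin\mathcal C)\le2k(2k+1)^{2k}A^{-1/2}.$$
Let $D=\|f_G-f_{G_w}\|_{L^2}$. Since $\sum_j w_j^2\le\max_j w_j\le A^{-2}$,
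$$ED^2\le\|\varphi\|_{L^2}^2\sum_jw_j^2\le A^{-2}/2.$$

Suppose that $a$ is constant outside $[-A,A]$. Subtracting the corresponding constant from the factor $\Phi(\cdots)$ in $R$ and applying the Cauchy–Schwarz inequality gives
$$|R_{\kappa_n}(a;d,G)-R_{\kappa_n}(a;d,G_w)|\le\sqrt{2A}\,D .$$

Condition on the historical biases and data, and on the target scores and assignments. The selected function $\hat a$ is then fixed, while $h_0\sim G$. The conditional rejection rate is therefore
$$R_{\kappa_n}(\hat a;d,G)\le\alpha-\eta+1\{G_w\notin\mathcal C\}+\sqrt{2A}\,D .$$
The last two terms have total expectation at most $\big(2k(2k+1)^{2k}+1\big)A^{-1/2}\le\eta$. ∎

### Proof of Theorem 3

**Part 1.** Take valid tests whose powers tend to $\limsup\Pi^*$ along a subsequence. Let $\psi_n(Z,U)$ be their averages over historical data generated under $G$. Passing to a further subsequence, $\psi_n$ converges weak-* in $L^\infty(\mathbb R^2)$ to a test $\psi$. Then $E_{\delta,G}\psi=\limsup\Pi^*$.

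Let $F$ be finitely supported and share the first $2k+1$ moments of $G$. Squared Hellinger distance is subadditive over products. By Lemma A.1, the historical laws under $F$ and $G$ are thus within $O(A_{k+1}^{k+1})=o(1)$ in total variation. Validity under $F$ gives $E_{d,F}\psi_n\le\alpha+o(1)$, so $E_{d,F}\psi\le\alpha$ for every $d\le0$.

The map $F\mapsto E_{d,F}\psi$ is weakly continuous. By Lemma A.2, the inequality extends to all of $\mathcal M_k(G)$. So $\psi$ is feasible in (5).

**Part 2.** We use the following continuity property. Suppose that $a_i\to a$ almost everywhere, with $\sup_{i,u}a_i(u)<1$. Suppose also that $F_i\Rightarrow F$, $\kappa_i\to\kappa$ and $d_i\to d\in[-\infty,\infty)$. Then
$$R_{\kappa_i}(a_i;d_i,F_i)\to R_\kappa(a;d,F),\tag{7}$$
where the right side is read as zero if $d=-\infty$. For finite $d$ this follows from Scheffé's lemma and dominated convergence. For $d=-\infty$ it follows from the bound on the $a_i$. Note also that $\mathcal M_k(G)$ is weakly compact for $k\ge1$.

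*Step 1: a nearly optimal member of $\mathcal A$.* Fix $\epsilon\in(0,1)$, and take $\psi$ feasible in (5) with power above $\Pi_k(G)-\epsilon$. Define
$$a^*(u)=(1-\epsilon)\int\psi(z,u)\varphi(z)\,dz.$$
Apply the Neyman–Pearson lemma for each $u$. The one-sided test with level $a^*(u)$ rejects no more often than $(1-\epsilon)\psi$ when $d\le0$, and no less often when $d>0$.

Choose $a_i\in\mathcal A$ with $a_i\le1-\epsilon/2$ and $a_i\to a^*$ almost everywhere. By (7) and compactness, some $a=a_i$ satisfies
$$\sup_{d\le0,\ F\in\mathcal M_k(G)}R_\kappa(a;d,F)<\alpha,\qquad R_\kappa(a;\delta,G)>\Pi_k(G)-3\epsilon.\tag{8}$$

*Step 2: this function is certified with probability tending to one.* Since $\sum_j w_j^2\to0$, we have $\mu_\ell(G_w)\to_P\mu_\ell(G)$. Lemma A.3 then gives $\hat\mu_\ell\to_P\mu_\ell(G)$ for $\ell\le2k$. In particular, the default prior is consistent when $G$ is normal.

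Consider any deterministic sequence of values with $\hat\mu_\ell\to\mu_\ell(G)$, $\kappa_n\to\kappa$ and $A_k\to\infty$. Take any $F_n\in\mathcal C$ and $d_n\le0$. By (4) with $\ell=2k$, the moments $\mu_{2k}(F_n)$ are bounded. Hence $\mu_\ell(F_n)\to\mu_\ell(G)$ for all $\ell\le2k$. So $(F_n)$ is tight, and its limit points lie in $\mathcal M_k(G)$ by uniform integrability and Fatou's lemma.

By (7), $\limsup R_{\kappa_n}(a;d_n,F_n)$ is at most the supremum in (8). Since $\eta\to0$, the function $a$ is eventually certified along every such sequence. This proves the claim.

*Step 3: the selected function does as well.* With probability tending to one, $\mathcal C$ contains $G_w$ and $a$ is certified. On that event,
$$R_{\kappa_n}(\hat a;\delta,G)\ge R_{\kappa_n}(a;\delta,G)-\eta-2\|f_{\hat G}-f_G\|_{L^1}.$$
The last term tends to zero in probability by Scheffé's lemma. Taking expectations and using (8), the power has limit inferior at least $\Pi_k(G)-3\epsilon$. Let $\epsilon\to0$.

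The final assertion follows from the two parts and Theorem 2. When $k=0$, prognostic covariate adjustment supplies the lower bound. ∎

### Proof of Corollary 4

If the first implication failed for every $c$ and $n_0$, there would be configurations with $n\to\infty$, $A_k\to0$ and $\Pi^*\ge\gamma$. This contradicts part 1 of Theorem 3 at order $k-1$. If the second failed, there would be configurations with $n\to\infty$, $A_k\to\infty$ and $\Pi^*\le\gamma$. This contradicts part 2. ∎

### Proof of Theorem 5

Let $\psi^\circ$ be the Neyman–Pearson test of Section 2.3. The historical data have the same law under $(0,G)$ and $(\delta,G)$, so both $\Pi^*$ and $\Pi_k$ are at most $\Pi_\infty$. The rejection rate of $\psi^\circ$ increases with $d$. At $d=0$ and $h_0=h$ it equals
$$r(h)=\Phi\Big(\frac{h-c}{s}\Big),\qquad s^2=1+\frac{(1-p)(1+v)^2}{p},$$
where $c$ is determined by $G(r)=\alpha$.

*Step 1: the heights.* If $v=0$, Lemma A.2 gives $\Pi_k=\Pi_\infty$ for all $k\ge1$. Let $v>0$, and let $P_k$ be the monic orthogonal polynomial of degree $k$ for $G$, so that $G(P_k^2)=k!\,v^k$. Let $I$ be the polynomial of degree at most $2k-1$ that matches $r$ and $r'$ at the zeros of $P_k$. The Hermite interpolation remainder and Fourier inversion give
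$$|r-I|\le\frac{\|r^{(2k)}\|_\infty}{(2k)!}P_k^2,\qquad\|r^{(2k)}\|_\infty\le\frac{1}{2\pi s^{2k}}\int|\omega|^{2k-1}e^{-\omega^2/2}d\omega=\frac{2^{k-1}(k-1)!}{\pi s^{2k}}.$$
For $F\in\mathcal M_k(G)$ we have $F(I)=G(I)$ and $F(P_k^2)\le G(P_k^2)$. Using $\binom{2k}k\ge4^k/2k$,
$$F(r)-\alpha\le\frac{(2v/s^2)^k}{\pi k\binom{2k}k}\le\Big(\frac v{2s^2}\Big)^k=\rho^k.$$
So $\alpha\psi^\circ/(\alpha+\rho^k)$ is feasible in (5), which proves part 3.

Any sequence $F_k\in\mathcal M_k(G)$ converges weakly to $G$, by the method of moments. Thus $\sup_{F\in\mathcal M_k(G)}F(r)\to\alpha$. The same rescaling gives $\Pi_k\to\Pi_\infty$, whatever the value of $\rho$.

To see that $\Pi_1>\Pi_0$, reject when $Z+t(U-b)>c_t\sqrt{1+t^2}$, for small $t>0$. By Taylor's theorem, the rejection rate is at most $\Phi(-c_t)+t^2v$ for all $d\le0$ and $F\in\mathcal M_1(G)$. We may therefore take $c_t=-z_\alpha+O(t^2)$. The power is then $\Phi(z_\alpha+\kappa\delta+tp\delta)+O(t^2)$, which exceeds $\Pi_0$ for small $t$.

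The "if" statements in parts 1 and 2 now follow from Theorem 3.

*Step 2: nearly optimal tests are close to $\psi^\circ$.* Let $\Lambda$ be the likelihood ratio of $(\delta,G)$ to $(0,G)$, so that $\psi^\circ=1\{\Lambda>c_0\}$ for some $c_0>0$. For any test with $E_{0,G}\phi\le\alpha$,
$$E_{0,G}\big[|\phi-\psi^\circ|\,|\Lambda-c_0|\big]=E_{0,G}\big[(\psi^\circ-\phi)(\Lambda-c_0)\big]\le\Pi_\infty-E_{\delta,G}\phi .$$
The law of $\Lambda$ is continuous and does not depend on $n$ or $N$. So if such tests $\phi_n$ have power tending to $\Pi_\infty$, then $E_{0,G}|\phi_n-\psi^\circ|\to0$.

Suppose in addition that there is a law $F$ with $F(r)>\alpha$, such that the likelihood ratio of $(0,F)$ to $(0,G)$ has bounded second moment under $(0,G)$. The Cauchy–Schwarz inequality gives $E_{0,F}\phi_n\to F(r)>\alpha$. The tests then violate the level at $F$.

*Step 3: such a law exists.* Let $v>0$, and suppose that $A_k$ is bounded along a subsequence. The function $r$ is not a polynomial. By the Hahn–Banach theorem in $L^1(G)$, there is a function $g$ with $|g|\le1/2$ and $G(gr)>0$ that is orthogonal to all polynomials of degree at most $2k$.

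Put $dF=(1+g)\,dG$. Then $F\in\mathcal M_k(G)$ and $F(r)>\alpha$. In each trial the likelihood ratio is at most $3/2$, so the $\chi^2$ divergence is at most five times the squared Hellinger distance. By Lemma A.1 with $L=2k$, the full likelihood ratio has second moment at most $\frac94\exp(5CA_k^{2k})$. Step 2 now proves the "only if" statement of part 2. The same argument without historical data shows that $\Pi_k<\Pi_\infty$.

Let $v=0$, and suppose that $A_1$ is bounded along a subsequence. Since $\max_j\nu_j=O(1)$, the sum $\sum_j\nu_j^2$ is also bounded. Because $r(b)=\alpha<1/2$, the function $r$ is strictly convex near $b$. So $F(r)>\alpha$ when $F$ is uniform on $\{b-t,b+t\}$ and $t$ is small. The second moment of the likelihood ratio is
$$\cosh(t^2)\prod_j\cosh(\nu_jt^2)\le\exp\Big(\frac{t^4}2\Big(1+\sum_j\nu_j^2\Big)\Big).$$
Step 2 proves the "only if" statement of part 1. ∎

### Proof of Theorem 6

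In this proof, replace $n$ by $B=\|N\|_2$ in the definitions of $d$, $h_j$, $\nu_j$, $X_j$ and $U$. Then $\sum_j\nu_j^2=1$, $\max_j\nu_j\to0$ and $U\sim N(h_0+d,B/n)$. Power is evaluated at $d=t$. By the definition of $t_*$, a number $u>0$ satisfies $u\ge t_*$ exactly when
$$\frac{x}{x+u^2}\,\Phi\Big(z_\gamma-\frac x{\sqrt2}\Big)\le\alpha\qquad\text{for all }x>0.\tag{9}$$

**The case $t<t_*$.** Choose $x$ violating (9) at $u=t$, and put $q=x/(x+t^2)$. Let $F$ place mass $q$ at $t$ and mass $1-q$ at $-x/t$. It has mean zero and variance $x$. Under $G$, the likelihood ratio of $F$ to $G$ for trial $j$ has the Hermite expansion
$$L_j=1+\tfrac12x\nu_j(\xi_j^2-1)+e_j,\qquad Ee_j=0,\quad Ee_j^2=O(\nu_j^3).$$
Since $\sum_j\nu_j^3\to0$, we have
$$\sum_j(L_j-1)\Rightarrow N(0,x^2/2),\qquad\sum_j(L_j-1)^2\to_Px^2/2,\qquad\max_j|L_j-1|\to_P0.$$
Therefore $\sum_j\log L_j\Rightarrow N(-x^2/4,\,x^2/2)$.

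Take valid tests, and let $\psi_n(X)$ be their rejection probabilities given the historical data, when $h_0+d=t$. Their power is $E_G\psi_n$, and validity gives $qE_F\psi_n\le\alpha$. If $E_G\psi_n\ge\gamma-o(1)$ along a subsequence, the Neyman–Pearson lemma gives
$$E_F\psi_n\ge\Phi(z_\gamma-x/\sqrt2)-o(1).$$
This contradicts the choice of $x$.

**The case $t>t_*$.** Choose $t_*<u<u'<t$, and put $\epsilon=(\max_j\nu_j)^{1/4}$. Define $\hat\mu_1$, $\hat\mu_2$ and $G_w$ with the weights $w_j=\nu_j^2$. Reject when $U>u'$ and the event
$$\mathcal E=\{|\hat\mu_1|\le\epsilon,\ \hat\mu_2\le\sqrt2\,z_\gamma\}$$
occurs. With $S=\mu_2(G_w)$,
$$\hat\mu_2=S+2\sum_j\nu_j^{3/2}h_j\xi_j+V,\qquad V=\sum_j\nu_j(\xi_j^2-1)\Rightarrow N(0,2).$$
Given the biases, $\hat\mu_1$ has variance at most $\epsilon^4$, and the middle term above has variance at most $4\epsilon^4S$. So, with probability tending to one uniformly over bias laws,
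$$|\hat\mu_1-\mu_1(G_w)|\le\epsilon,\qquad\hat\mu_2\ge(1-\epsilon)S-\epsilon+V.\tag{10}$$
Under $G$ we have $\hat\mu_2=V$ and $U\to_Pt$, so the power tends to $\gamma$.

Now take any bias laws $F_n$ and effects $d_n\le0$. Pass to a subsequence along which $F_n(h>u)\to q$. Then $P(U>u')\le q+o(1)$, which settles the case $q=0$. Also $G_w(h>u)\to_Pq$, because $\sum_j w_j^2\to0$.

On $\mathcal E$ and (10), we have $|\mu_1(G_w)|\le2\epsilon$. Cantelli's inequality then gives
$$G_w(h>u)\le\frac S{S+(u-2\epsilon)^2}.$$
If $q=1$, this forces $S$ to diverge on $\mathcal E$, and (10) gives $P(\mathcal E)\to0$. If $0<q<1$, it forces $S\ge x-o_P(1)$ on $\mathcal E$, where $q=x/(x+u^2)$. In that case (10) gives $P(\mathcal E)\le\Phi(z_\gamma-x/\sqrt2)+o(1)$.

Since $U$ is independent of $\mathcal E$, (9) shows that the worst-case type I error rate $\alpha_n$ is at most $\alpha+o(1)$. Multiplying the test by $\min(1,\alpha/\alpha_n)$ makes it valid and preserves its limiting power. ∎

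### Proof of Theorem 7

Write $A=A_k$. The stochastic orders below are uniform over the model.

*The historical trials.* In (3), replace $\nu_j^{-\ell/2}\mathrm{He}_\ell(\sqrt{\nu_j}X_j)$ by $(\sqrt n/\sigma)^\ell$ times the average product of $\ell$ distinct residuals from trial $j$. This statistic equals
$$\sum_{i=0}^\ell\binom\ell ih_j^{\ell-i}n^{i/2}\,\bar e_{ji},$$
where $\bar e_{ji}$ is the average product of $i$ distinct errors. For $i\ge1$ these averages are centered and uncorrelated, with variances $\binom{N_j}i^{-1}\le e^i\,i!\,N_j^{-i}$. So Lemma A.3 holds with an extra factor $e^{2k}$.

Estimate $\sigma^2$ by averaging half the squared differences of residuals over disjoint pairs within the historical trials. There are at least $\sum_j N_j/3\ge nA/3$ such pairs. Hence $c=\sigma/\hat\sigma=1+O_P(A^{-1/2})$. With $\hat\sigma$ in place of $\sigma$, we still have
$$\hat\mu_\ell-\mu_\ell(G_w)=O_P(A^{-1/2})\,Q.$$
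Thus $P(G_w\in\mathcal C)\to1$.

*The target trial.* Let $Z$ be the standardized difference in mean residuals between the arms. Standardize both $Z$ and $U$ by $\hat\sigma$, and set $\kappa_n=\kappa$. Then
$$(Z,U)=c\,(\kappa d+\zeta,\ h_0+pd+\zeta').$$
The pair $(\zeta,\zeta')$ is independent of $h_0$ and of the historical data. By Lyapunov's theorem it converges to $N(0,I_2)$ along every sequence of admissible error laws.

Fix $a\in\mathcal A$. As $n\to\infty$ and $c\to1$, its rejection probability given $h_0$ differs from the Gaussian value by $o(1)$, uniformly in $(d,h_0)$. To check this, pass to a subsequence along which $\kappa d$ and $h_0+pd$ converge in $[-\infty,\infty]$. The function $\Phi^{-1}\circ a$ is bounded and continuous on $[-\infty,\infty]$, so the two probabilities have the same limit.

*The test.* Choose $J_n\to\infty$ so slowly that this approximation is uniform over the first $J_n$ members of $\mathcal A$. Run the order-$k$ test on those members with the default prior. Do not reject if $\hat\sigma=0$, if $\mathcal C$ is empty, or if no member is certified.

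The proof of Theorem 2 bounds the worst-case type I error rate by $\alpha_n\le\alpha+o(1)$. The function in (8) is eventually among the first $J_n$, so the proof of Theorem 3 gives power at least $\Pi_k(G)-o(1)$ at every normal $G$. Multiplying the test by $\min(1,\alpha/\alpha_n)$ completes the proof. ∎
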